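\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thmA}{Theorem A}
\theoremstyle{remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathbf i}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Joint limit for CBO with two minimizers]{On the joint mean-field and low-temperature limit for consensus-based optimization with two global minimizers}
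\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study consensus-based optimization (CBO) with anisotropic noise when the number of particles $N$ and the inverse temperature $\alpha$ tend to infinity together. The dimension is $d\ge3$ and the initial density is a positive Schwartz function. The cost has quadratic growth and exactly two global minimizers, which are nondegenerate and differ in every coordinate. In this setting we find the limit of the empirical measures, on bounded time intervals, for every relative growth of $\alpha$ and $N$. The usual mean-field equation is accurate if and only if $\alpha\ll N^{2/d}$. For $N^{2/d}\lesssim\alpha\ll N^{2/(d-2)}$ the limit solves a different equation, with an explicit additional diffusion. For $\alpha\gtrsim N^{2/(d-2)}$ propagation of chaos fails: the limit is random and is driven by two Brownian interlacements. When $\alpha\gg N^{2/(d-2)}$, the random limit almost surely concentrates at one global minimizer as $t\to\infty$. This includes symmetric data, for which the usual mean-field solution converges to the midpoint of the minimizers.
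\end{abstract}
\maketitle
{\small{\bf Keywords:} Consensus-based optimization, propagation of chaos, tightness, stochastic averaging, Brownian interlacements.}

\section{Introduction}

Consider the problem of finding
\[
x^*\in\operatorname{argmin}_{x\in\R^d}\TE(x)
\]
for a nonconvex cost $\TE$ of which only values can be computed. Consensus-based optimization (CBO) \cite{PTTM,CCTT} does this with $N$ interacting particles. With the anisotropic noise of \cite{CJLZ}, they solve
\begin{equation}\label{particle}
dX^i_t=-\lambda\big(X^i_t-X_\alpha(\mu^N_t)\big)dt+\sigma D\big(X^i_t-X_\alpha(\mu^N_t)\big)dB^i_t,\qquad
X_\alpha(\mu)=\frac{\la xe^{-\alpha\TE},\mu\ra}{\la e^{-\alpha\TE},\mu\ra}.
\end{equation}
Here $\lambda,\sigma>0$, $\mu^N_t=\frac1N\sum_i\delta_{X^i_t}$, $D(x)=\operatorname{diag}(x_1,\dots,x_d)$, and the $B^i$ are independent Brownian motions. The consensus point $X_\alpha(\mu^N_t)$ is a smooth substitute for the position of the best particle, and the substitute improves as $\alpha$ grows.

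For fixed $\alpha$, Huang and Qiu \cite{HQ} proved by compactness that $\mu^N$ converges to the solution $\mu^\alpha$ of
\begin{equation}\label{PDE}
\partial_t\mu_t=\frac{\sigma^2}2\sum_{j=1}^d\partial_j^2\big((x-X_\alpha(\mu_t))_j^2\mu_t\big)+\lambda\nabla\cdot\big((x-X_\alpha(\mu_t))\mu_t\big).
\end{equation}
In their argument a limit point is at first a random measure, and uniqueness for \eqref{PDE} shows afterwards that it is deterministic. Rates were obtained in \cite{FKR,GHV}, estimates uniform in time in \cite{GHKV}, and results for variants in \cite{BEZ,HHK,Haug}. These mean-field estimates hold at fixed $\alpha$. The optimization guarantees for the mean-field equation \cite{CCTT,FKR}, on the other hand, need $\alpha$ large and a unique minimizer. With two minimizers the equation can fail to optimize: for symmetric data its consensus point stays at the midpoint for every $\alpha$, as noted by Fornasier and Sun \cite{FS}. Modified dynamics for costs with several minimizers were proposed in \cite{BRW,FS}. Yet the best particle is not near the midpoint. So the limits $N\to\infty$ and $\alpha\to\infty$ should not commute, and one may ask what describes the unmodified algorithm when both parameters are large.

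We answer this question under the following hypotheses, which are in force in all statements.

\begin{assum}\label{asum}
The dimension is $d\ge3$, and there are points $z_1,z_2$ that differ in every coordinate and constants $c,C>0$ such that:
\begin{itemize}
\item[(1)] $|\TE(x)-\TE(y)|\le C(1+|x|+|y|)|x-y|$ and
$c\dist(x,\{z_1,z_2\})^2\le\TE(x)\le C\dist(x,\{z_1,z_2\})^2$;
\item[(2)] $\TE(z_k+y)=Q_k(y)+o(|y|^2)$ as $y\to0$, where $Q_k(y)=\frac12y\cdot H_ky$ is positive definite;
\item[(3)] the $X_0^i$ are independent, with a strictly positive density $\rho_0$ in the Schwartz space $\cS$.
\end{itemize}
\end{assum}

System \eqref{particle} is invariant under translations and invertible diagonal changes of variables. We therefore take $z_1=0$ and $z_2=\one:=(1,\dots,1)$. Let $\alpha=\alpha_N\to\infty$. After passing to a subsequence, the limits
\[
\theta_N:=N\alpha^{-d/2}\to\theta\in[0,\infty],\qquad \beta_N:=\alpha N^{-2/(d-2)}\to\beta\in[0,\infty]
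\]
exist, and at least one of them is zero. Up to constants, $\theta_N$ is the mean number of particles within distance $\alpha^{-1/2}$ of a minimizer. The number of different particles that can diffuse into this region in unit time is of order $\beta_N^{-(d-2)/2}$.

If $\beta=0$, we prove that on bounded time intervals $\mu^N$ converges to the solution $\rho^\theta$ of
\begin{equation}\label{newPDE}
\partial_t\rho_t=\frac{\sigma^2}2\sum_{j=1}^d\partial_j^2\Big(\big[(x_j-q[\rho_t])^2+v_\theta[\rho_t]\big]\rho_t\Big)+\lambda\nabla\cdot\big((x-q[\rho_t]\one)\rho_t\big).
\end{equation}
The coefficients depend on the values of the density at the minimizers. With $c_k=(2\pi)^{d/2}(\det H_k)^{-1/2}$ and $w_k=c_k\rho(z_k)$, they are
\begin{equation}\label{coeff}
q[\rho]=\frac{w_2}{w_1+w_2},\qquad v_\theta[\rho]=\frac{q[\rho](1-q[\rho])}{1+2^{d/2}\theta\,(w_1+w_2)},\qquad v_\infty=0.
\end{equation}
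If $\beta>0$, the limit is a random curve of densities, described in Definition \ref{defrandom}. The regimes are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
growth of $\alpha$ & limit of $\mu^N$\\ \hline
$1\ll\alpha\ll N^{2/d}$ & \eqref{newPDE} with $v=0$, which is also the limit of \eqref{PDE} as $\alpha\to\infty$\\
$\alpha\asymp N^{2/d}$ & \eqref{newPDE} with $0<v<q(1-q)$\\
$N^{2/d}\ll\alpha\ll N^{2/(d-2)}$ & \eqref{newPDE} with $v=q(1-q)$\\
$\alpha\asymp N^{2/(d-2)}$ & random, driven by two subordinators\\
$\alpha\gg N^{2/(d-2)}$ & random, driven by two record processes
\end{tabular}
\end{center}
Thus $N^{2/d}$ is the exact threshold for the validity of \eqref{PDE}, and $N^{2/(d-2)}$ is the exact threshold for the existence of any deterministic approximation. In the last regime the consensus point of the limit jumps between $z_1$ and $z_2$. We prove that it eventually stops jumping, so that the limit concentrates at a global minimizer. No relation between $\lambda$ and $\sigma$ is needed. We do not treat three or more minimizers or isotropic noise, and we give no rates.

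The mechanism is that the noise near one minimizer is proportional to the Gibbs weight of the other. Each well thus runs on its own clock, and the well that is ahead slows down. The two clocks are tied by the exact identity \eqref{identity}. We keep the plan of \cite{HQ}: tightness, identification, uniqueness. The identification now has to resolve individual particles near $z_1$ and $z_2$, and for this we adapt several classical tools. These are negative Sobolev norms \cite{FM}, replacement by local equilibrium \cite{KL}, and averaging through occupation measures \cite{Kurtz}. The length $N^{-1/(d-2)}$ and our correctors come from the theory of perforated domains \cite{Kac,CM}. Brownian interlacements are due to Sznitman \cite{Sz}, and the curve \eqref{Gamma} is an allocation rule of the kind used for bandit problems by Mandelbaum \cite{Man}.

Section 2 proves tightness, and Section 3 contains the estimates near the minimizers. The deterministic limits are identified in Section 4 (Theorem \ref{thmdet}). The random limits are identified in Section 5 (Theorem \ref{thmrandom}), which ends with the two thresholds (Corollary \ref{cor}). Section 6 treats the selection of a minimizer (Theorem \ref{thmselect}). The facts we need about linear equations are proved in the Appendix.

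\section{Tightness of the empirical measures}

Fix $T>0$. Constants $c,C$ do not depend on $N$ or $\alpha$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. We write $Y\prec Y'$ if, for every $\eta>0$, w.h.p.\ $Y\le N^\eta Y'$; for quantities depending on $t$ this is meant for all $t\le T$ at once. The space $\mathcal P(\R^d)$ carries the bounded Lipschitz distance $\dBL$, and $B_r$ is the ball of radius $r$ about the origin. For $u\in\R^d$ and $v\ge0$ put
\[
L_{u,v}\varphi=\frac{\sigma^2}2\sum_j\big[(x_j-u_j)^2+v\big]\partial_j^2\varphi-\lambda(x-u)\cdot\nabla\varphi,\qquad L_u=L_{u,0}.
\]
Let $m_t=X_\alpha(\mu^N_t)$. Let $\rho^N$ be the solution of the linear equation $\partial_t\rho^N_t=L^*_{m_t}\rho^N_t$ with initial datum $\rho_0$, given path by path by Theorem A in the Appendix. It is an adapted random curve in $\cS$.

\begin{lem}\label{lemSob}
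There is $M$ such that w.h.p.\ $\sup_{t\le T}\big(|m_t|+\la|x|^2,\mu^N_t\ra\big)\le M$. Moreover, $\sqrt N\sup_{t\le T}\|\mu^N_t-\rho^N_t\|_{H^{-d-3}}$ is bounded in probability.
\end{lem}

\begin{proof}
The Gibbs average of $\TE$ does not exceed its plain average. Hence, for all $\alpha$,
\begin{equation}\label{growth}
|X_\alpha(\mu)|^2\le C\big(1+\la|x|^2,\mu\ra\big),
\end{equation}
and Gronwall's inequality gives $\EE|X^i_t|^4\le C$. The drift of $\la|x|^2,\mu^N_t\ra$ is at most $C(1+\la|x|^2,\mu^N_t\ra)$, and its martingale part has variance $O(1/N)$. The first claim follows.

Let $K$ be the kernel of $(1-\Delta)^{-d-3}$. It is of class $C^{d+5}$, with exponentially decaying derivatives. Put $\vartheta_t=\mu^N_t-\rho^N_t$ and $\varphi_t=K*\vartheta_t$. By It\^o's formula, the drift of $\|\vartheta_t\|^2_{H^{-d-3}}=\la\varphi_t,\vartheta_t\ra$ is at most
\[
2(\varphi_t,L_{m_t}\varphi_t)_{H^{d+3}}+CN^{-1}\la|x-m_t|^2,\mu^N_t\ra .
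\]
With $\Theta_j=(x_j-m_j)\partial_j$ we have $L_m=\sum_j\big[\frac{\sigma^2}2\Theta_j^2-(\lambda+\frac{\sigma^2}2)\Theta_j\big]$. Also $\partial_j\Theta_j=(\Theta_j+1)\partial_j$, and $\Theta_j^*=-\Theta_j-1$ in $L^2$. Therefore $(\varphi,L_m\varphi)_{H^{d+3}}\le C\|\varphi\|_{H^{d+3}}^2$ for every $m$. It follows that $e^{-Ct}(\|\vartheta_t\|^2_{H^{-d-3}}+1/N)$, stopped when the bound $M$ is reached, is a nonnegative supermartingale. Its initial mean is $O(1/N)$, and the maximal inequality gives the second claim.
\end{proof}

By Theorem A, w.h.p.\ $\rho^N$ lies in a fixed compact set of equi-Lipschitz curves in $\cS$, and $c\le\rho^N_t(z_k)\le C$. Set
\[
\delta=N^{-1/(20d)}.
\]
For $g\in\cS$ and $\delta^2\le r\le1$, the $H^{d+3}$ norm of $r^{-d}g(\cdot/r)$ is $O(N^{1/4})$. Thus, if $\delta^2\le r=r_N\to0$,
\begin{equation}\label{locallaw}
\sup_{t\le T}\Big|\frac1{Nr^d}\sum_ig\Big(\frac{X^i_t-z_k}r\Big)-\rho^N_t(z_k)\int g\Big|\to0\quad\text{in probability}.
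\end{equation}

Split $\R^d$ into the half-spaces $O_1,O_2$ of points nearest to $z_1$ and to $z_2$. Define
\[
p_i=e^{-\alpha\TE(X^i)},\qquad Z_k=\sum_{i:X^i\in O_k}p_i,\qquad q_1=\frac{Z_2}{Z_1+Z_2},\qquad q_2=\frac{Z_1}{Z_1+Z_2}.
\]
So $q_k$ is the Gibbs weight of the well \emph{opposite} to $z_k$, and
\begin{equation}\label{identity}
q_1+q_2=1,\qquad q_1Z_1=q_2Z_2 .
\end{equation}
Particles near $z_k$ will be seen to diffuse at speed $q_k^2$. Accordingly we define the clocks
\[
\ell^N_k(t)=\int_0^tq_k(u)^2\rho^N_u(z_k)\,du .
\]

\begin{thm}\label{thmtight}
The sequence $(\mu^N)$ is tight in $C([0,T];\mathcal P(\R^d))$. Moreover, $\sup_{t\le T}\dBL(\mu^N_t,\rho^N_t)$ and $\sup_{t\le T}|m_t-q_1(t)\one|$ tend to zero in probability.
\end{thm}

\begin{proof}
The first two claims follow from Lemma \ref{lemSob} and the compactness just noted. Let $\pi_i=p_i/(Z_1+Z_2)$. The vector $m-q_1\one$ is the $\pi$-average of the displacements of the particles from their nearest minimizers. The entropy of $\pi$ is at most $\log N$, so
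\begin{equation}\label{entropy}
|m-q_1\one|^2\le C\sum_i\pi_i\TE(X^i)\le-\frac C\alpha\log\la e^{-\alpha\TE},\mu^N\ra .
\end{equation}
For each $\eta>0$, w.h.p.\ $\inf_t\mu^N_t(\TE\le\eta)\ge c(\eta)>0$. The right-hand side is then at most $C\eta+o(1)$.
\end{proof}

To prove convergence in probability, it suffices to find in each subsequence a further one that converges almost surely. We may thus assume that any given countable family of convergences in probability holds almost surely. We then fix a sample point and extract once more, so that
\[
\rho^N\to\rho\ \text{ in }C([0,T];\cS),\qquad q_k\rightharpoonup\bar q_k,\quad q_k^2\rightharpoonup A_k\ \text{ weakly-$*$ in }L^\infty(0,T).
\]
We call this a \emph{sample limit}. Put $v=A_1-\bar q_1^2=A_2-\bar q_2^2\ge0$. By Theorem \ref{thmtight} and \eqref{identity},
\begin{equation}\label{samplelimit}
\partial_t\rho=L^*_{\bar q_1\one,\,v}\rho,\qquad q_1q_2\rightharpoonup\bar q_1\bar q_2-v,\qquad \ell^N_k(t)\to\int_0^tA_k(u)\rho_u(z_k)\,du .
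\end{equation}
It remains to determine $\bar q_1$ and $v$.

\section{Estimates near the minimizers}

We use the lengths $\eps=\alpha^{-1/2}$, $\bar\eps=\eps\sqrt{\log N}$ and
\[
r_*=N^{-\frac1{d-2}}\ \ll\ r_2=N^{-\frac1{d-7/4}}\ \ll\ r_1=N^{-\frac1{d-3/2}}\ \ll\ b=N^{-\frac1d}\ \ll\ \delta^2 .
\]
Fix $k\in\{1,2\}$. For an $n$-tuple $\ii$ of distinct indices let $X^\ii=(X^{i_1}-z_k,\dots,X^{i_n}-z_k)\in\R^{nd}$. We denote by $\cL U$ the drift of $U(X^\ii_t)$, and we put $\cA=\frac{\sigma^2}2\Delta$ in any dimension.

Keeping one particle on the right of \eqref{entropy} gives $|m-q_1\one|\le C(|X^i-z_k|+\bar\eps)$ for every $i$. All coordinates of $z_k-q_1\one$ have modulus $q_k$. So, whenever $|X^i-z_k|+\bar\eps\le CR$,
\begin{equation}\label{coefbound}
|X^i-m|\le C(q_k+R),\qquad \max_j\big|(X^i-m)_j^2-q_k^2\big|\le C(q_kR+R^2).
\end{equation}
Consequently, if $|X^\ii|+\bar\eps\le CR$ and $|\nabla^jU(X^\ii)|\le CR^{-\gamma-j}$ for $j=1,2$, then
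\begin{equation}\label{genbound}
|\cL U-q_k^2\cA U|\le C\big(q_kR^{-\gamma-1}+R^{-\gamma}\big).
\end{equation}
If the hypotheses hold only with $\eps$ in place of $\bar\eps$, both bounds lose at most a factor $\log N$.

\begin{lem}\label{lemLyap}
Let $0<\gamma<nd-2$, $r\ge\bar\eps$ and $R_\ii=(r^2+|X^\ii|^2)^{1/2}$. With $C$ independent of $r$ and $K>0$,
\[
\PP\Big(\sup_{t\le T}\sum_\ii R_\ii^{-\gamma}\ge K\Big)\le\frac{CN^n}K,\qquad \EE\int_0^Tq_k^2\sum_\ii R_\ii^{-\gamma-2}dt\le CN^n .
\]
\end{lem}

\begin{proof}
We have $\Delta R^{-\gamma}\le-\gamma(nd-2-\gamma)R^{-\gamma-2}$. By \eqref{genbound} and Young's inequality,
$\cL R^{-\gamma}\le-cq_k^2R^{-\gamma-2}+CR^{-\gamma}$.
Hence
\[
e^{-Ct}\sum_\ii R_\ii^{-\gamma}+c\int_0^te^{-Cu}q_k^2\sum_\ii R_\ii^{-\gamma-2}du
\]
is a nonnegative supermartingale. Its initial mean is at most $CN^n$, because $\rho_0$ is bounded and $\gamma<nd$.
\end{proof}

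Let $n_k(t,r)$ be the number of particles within distance $r$ of $z_k$ at time $t$.

\begin{lem}\label{lemcount}
\begin{itemize}
\item[(i)] $n_k(t,r)\prec1+Nr^d$, simultaneously for all $r\ge\eps$.
\item[(ii)] Suppose $\eps<r_2$. Then w.h.p.\ $\sup_{t\le T}n_k(t,r_1)\le1$. The set $J$ of times at which both $n_1(t,r_1)$ and $n_2(t,r_1)$ are positive satisfies $\EE|J|\le Cr_1$.
\end{itemize}
\end{lem}

\begin{proof}
For (i) it suffices to treat the $O(\log N)$ dyadic radii $r\in[\eps\vee b,1]$. Lemma \ref{lemLyap}, with radius $r\sqrt{\log N}$ and $\gamma=nd-3$, gives
\[
\PP\Big(\sup_tn_k(t,r)\ge N^{1+\eta}r^d\Big)\le CN^{-n\eta}r^{-3}(\log N)^{nd/2}.
\]
Since $r^{-3}\le N$, it is enough to take $n$ large.

For (ii), take $r=r_1$. The choice $n=2$, $\gamma=2d-\frac52$ bounds the probability of ever seeing two particles in the ball by $CN^2r_1^{2d-5/2}=Cr_1^{1/2}$. The choice $n=1$, $\gamma=d-\frac52$, together with $\max(q_1,q_2)\ge\frac12$, gives
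\[
\EE|J|\le4\sum_k\EE\int_0^Tq_k^2\,n_k(t,r_1)\,dt\le CNr_1^{d-1/2}=Cr_1.\qedhere
\]
\end{proof}

We now introduce correctors that transfer \eqref{locallaw} to a smaller scale $s$, where $s\le\delta^2$ and $\eps\le Cs$. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $B_1$ and $\chi=0$ outside $B_2$. Let $f\in\cS(\R^{nd})$, or let $n=1$ and
\[
f=f_0:=(1+|y|^2)^{-(d+1)/2}.
\]
The decaying solution of $\cA\phi=f$ satisfies $|\nabla^j\phi|\le C(1+|y|)^{2-nd-j}$ for $j\le2$. Therefore $U(x)=\chi(x/\delta)s^{2-nd}\phi(x/s)$ satisfies
\begin{equation}\label{corrector}
|\nabla^jU|\le C(s+|x|)^{2-nd-j},\qquad \cA U=\chi(x/\delta)s^{-nd}f(x/s)-\delta^{-nd}g_N(x/\delta).
\end{equation}
The functions $g_N$ are supported in $\{1\le|y|\le2\}$ and bounded in $C^1$. Since $\int\cA U=0$, we have $\int g_N\to\int f$. Apply \eqref{locallaw} with $r=\delta$, approximate by sums of product functions, and use $N\delta^d\to\infty$ to discard repeated indices. This gives
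\begin{equation}\label{outer}
\sup_{t\le T}\Big|(N\delta^d)^{-n}\sum_\ii g(X^\ii_t/\delta)-\rho^N_t(z_k)^n\int g\Big|\to0
\end{equation}
in probability, uniformly over $C^1$-bounded families of $g$ supported in $\overline B_2$. By Lemma \ref{lemcount}(i), the tuples with $|X^\ii|\ge\delta$ contribute $\prec s/\delta$ to $(Ns^d)^{-n}\sum_\ii|f(X^\ii/s)|$. Thus, uniformly in $t$ and in probability,
\begin{equation}\label{AU}
N^{-n}\sum_\ii\cA U(X^\ii_t)=(Ns^d)^{-n}\sum_\ii f(X^\ii_t/s)-\rho^N_t(z_k)^n\int f+o(1).
\end{equation}

\begin{prop}\label{propPoisson}
Suppose $\eps\le Cs$, $s\le\delta^2$ and $Ns^d\ge N^{-o(1)}$. For every $n$ and $f\in\cS(\R^{nd})$,
\[
\sup_{t\le T}\Big|\int_0^tq_k^2\Big[(Ns^d)^{-n}\sum_\ii f(X^\ii_u/s)-\rho^N_u(z_k)^n\int f\Big]du\Big|\to0\quad\text{in probability}.
\]
\end{prop}

\begin{proof}
Apply It\^o's formula to $\Phi=N^{-n}\sum_\ii U(X^\ii)$. Under the hypotheses, $n_k(t,r)\prec Nr^d$ for $r\ge s$. Summing \eqref{corrector} and \eqref{genbound} over dyadic shells between $s$ and $2\delta$ gives
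\[
|\Phi|\prec\delta^2,\qquad N^{-n}\sum_\ii|\cL U-q_k^2\cA U|\prec\delta,\qquad |\nabla_{X^i}\Phi|\prec N^{-1}(s+|X^i-z_k|)^{1-d}.
\]
The last bound holds for all $i$ at once, and the gradient vanishes if $|X^i-z_k|>2\delta$. So the quadratic variation of $\Phi$ is $\prec N^{-1}s^{2-d}\prec s^2$. The claim now follows from \eqref{AU}.
\end{proof}

At much smaller scales a ball is usually empty. A particle that enters it may then stay for a long time, because it attracts the consensus point to itself. The next proposition deals with this. Put $R_i=s+|X^i-z_k|$ and
\[
e_i=|X^i-m|R_i^{1-d}+\max_j\big|(X^i-m)_j^2-q_k^2\big|R_i^{-d},\qquad
I_k(f,t)=\frac1{Ns^d}\int_0^tq_k^2\sum_if\Big(\frac{X^i_u-z_k}s\Big)du .
\]
We write $\sum'$ for a sum over the particles within distance $2\delta$ of $z_k$.

\begin{prop}\label{propdilute}
Let $\theta=0$. Take $s=\eps$ if $\beta=0$ and $s=r_*$ if $\beta>0$. Then:
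\begin{itemize}
\item[(i)] $N^{-1}\int_0^T\sum'_i\big(e_i+q_k^2R_i^{2-d}\big)dt\to0$ in probability;
\item[(ii)] $I_k(f_0,T)$ is bounded in probability;
\item[(iii)] if $\beta=0$, then $\sup_{t\le T}|I_k(f,t)-\ell^N_k(t)\int f|\to0$ in probability for every $f\in\cS$.
\end{itemize}
\end{prop}

\begin{proof}
For large $N$ we have $r_*\le s\le b$ and $\eps\le Cs$. Call a particle \emph{inner} if $\eps<r_2$ and it lies within $r_2$ of $z_k$. Call it \emph{frozen} if in addition $t\notin J$. By Lemma \ref{lemcount}(i),
\begin{equation}\label{notinner}
\frac1N\sideset{}{'}\sum_{i\text{ not inner}}R_i^{2-d}\prec\delta^2+\frac{r_2^{2-d}}N=\delta^2+r_2^{1/4}.
\end{equation}
By Lemma \ref{lemcount}(ii), w.h.p.\ there is at most one inner particle at any time. For it, $R_i^{2-d}/N\le s^{2-d}/N\le1$.

$\bullet$ \textit{Step 1: Proof of (i).} If particle $i$ is frozen, all the others are at distance at least $r_1$ from both minimizers. Then $\pi_j\le e^{-\alpha\TE(X^j)/2}$ for $j\ne i$. Since $\alpha r_1^2\ge(r_1/r_2)^2$ is a positive power of $N$, we obtain $|X^i-m|+q_k\le e^{-N^c}$. The contribution of frozen particles is therefore negligible. For the remaining ones,
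\[
P:=\frac1N\int_0^T\sideset{}{'}\sum_{i\text{ not frozen}}R_i^{2-d}dt\prec\delta^2+r_2^{1/4}+r_1 .
\]
Lemma \ref{lemLyap}, with $n=1$, radius $Cs\sqrt{\log N}$ and $\gamma$ arbitrarily close to $d-2$, gives $N^{-1}\int_0^Tq_k^2\sum'R_i^{-d}dt\prec1$. By \eqref{coefbound}, $e_i\le C\log N\,(q_kR_i^{1-d}+R_i^{2-d})$. By the Cauchy--Schwarz inequality, the particles that are not frozen contribute $\prec P^{1/2}+P$. This is bounded by a negative power of $N$.

$\bullet$ \textit{Step 2: Proof of (ii).} For $n=1$ we have $|\cL U-q_k^2\cA U|\le Ce_i$. By It\^o's formula, (i) and \eqref{AU},
\begin{equation}\label{ito1}
\frac1N\sum_i\big[U(X^i_t-z_k)-U(X^i_0-z_k)\big]=I_k(f,t)-\ell^N_k(t)\int f+\mathcal M_t+o(1),
\end{equation}
where $\mathcal M$ is a continuous local martingale. By \eqref{notinner}, the left-hand side has modulus at most $Cs^{2-d}/N+o(1)$. For $f=f_0$ it follows that w.h.p.\ $I_k(f_0,t)+\mathcal M_t<C$ on $[0,T]$. Stop when this sum reaches $C$. The stopped process $-\mathcal M$ is bounded below, hence a supermartingale. So the stopped value of $I_k(f_0,\cdot)$ has mean at most $C$.

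$\bullet$ \textit{Step 3: Proof of (iii).} Now $s^{2-d}/N\to0$, so the left-hand side of \eqref{ito1} tends to zero. Since $R_i^{2-d}\le s^{2-d}(s/R_i)$,
\[
\la\mathcal M\ra_T\le\frac C{N^2}\int_0^T{\sum_i}'|X^i-m|^2R_i^{2-2d}dt\le\frac{Cs^{2-d}}N\Big(I_k(f_0,T)+\frac1N\int_0^T{\sum_i}'e_i\,dt\Big)\to0.\qedhere
\]
\end{proof}

\section{Identification of the limit measure via PDE \eqref{newPDE}}

\begin{definition}\label{defsol}
A solution of \eqref{newPDE}, or of any of the linear equations in this paper, is a Lipschitz curve $[0,T]\to\cS$ that starts at $\rho_0$ and satisfies the equation in time-integrated form. For \eqref{newPDE} we also require $\rho_t>0$.
\end{definition}

Suppose first that $\theta<\infty$, so that $\eps\le Cb$. We look at the configurations
\[
\omega_k(t)=\sum_i\delta_{(X^i_t-z_k)/b}
\]
in the space $\mathcal X$ of locally finite point measures with the vague topology. Let $\Xi(\omega)=\la e^{-\sqrt{1+|y|^2}},\omega\ra$. The sets $\{\Xi\le K\}$ are compact. On a function of one configuration, $\cA$ denotes the sum over all points of $\frac{\sigma^2}2\Delta$. On a function $\Phi(\omega_1,\omega_2)$, we write $\cA_k$ for this operator acting on $\omega_k$. Call $\Phi$ \emph{local} if it is smooth, depends only on the points in a fixed ball, and is bounded together with its first two derivatives in any one point.

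\begin{lem}\label{lemlocal}
Let $\theta<\infty$, and fix a countable family of local functions. Sample limits may be taken to satisfy the following, where $P_{k,t}$ is the Poisson law with constant intensity $\rho_t(z_k)$.
\begin{itemize}
\item[(i)] The measures $q_k^2\,dt\,\delta_{\omega_k(t)}$ on $[0,T]\times\mathcal X$ converge weakly to $A_k(t)\,dt\,P_{k,t}$. For each $n$, the integrals $\int_0^Tq_k^2\,\Xi(\omega_k)^ndt$ are bounded.
\item[(ii)] For each $\Phi$ in the family, $\int_0^t(q_1^2\cA_1\Phi+q_2^2\cA_2\Phi)\,du\to0$ uniformly in $t$.
\end{itemize}
\end{lem}

\begin{proof}
Proposition \ref{propPoisson} with $s=b$ gives the convergence of all factorial moment measures, tested against Schwartz functions. They determine the Poisson law, and (i) follows. For (ii), apply It\^o's formula to $b^2\Phi(\omega_1,\omega_2)$. The number of particles involved is $\prec1$. By \eqref{coefbound}, the drift differs from $q_1^2\cA_1\Phi+q_2^2\cA_2\Phi$ by $\prec b$, and the quadratic variation is $\prec b^2$.
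\end{proof}

Part (i) describes each well in its own clock. To find the joint law we need the next lemma. Let $\cD$ be the span of the functions $F_\varphi(\omega)=\prod_{y\in\omega}(1-\varphi(y))$ with $\varphi\in C_c^\infty$ and $0\le\varphi<1$.

\begin{lem}\label{lemsa}
Let $P$ be a Poisson law with constant positive intensity, $Q$ a positive definite quadratic form, and $Z=\la e^{-Q},\omega\ra$. Then $\mathcal B=Z^{-2}\cA$ is nonpositive and essentially self-adjoint on $\cD\subset L^2(Z^2P)$. The kernel of its closure consists of the constants.
\end{lem}

\begin{proof}
Moving the points by independent copies of $\sigma B$ defines a $P$-symmetric Markov semigroup $T_a$. It satisfies $T_aF_\varphi=F_{\varphi_a}$ with $\varphi_a=e^{a\cA}\varphi$. The span of the $F_\varphi$ with $\varphi\in\cS$, $0\le\varphi<1$, is dense in $L^3(P)$ and invariant, and the generator acts on it as $\cA$. This span is therefore a core in $L^3(P)$, and by truncation of $\varphi$ so is $\cD$. Since $\|\varphi_a\|_{L^2}\to0$, the variance of $T_aF_\varphi$ tends to zero. Hence invariant functions are constant.

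The variable $Z$ has all positive moments. It also has all negative moments, because $P(Z<e^{-CR^2})\le e^{-cR^d}$ and $d>2$. So $\mathcal B$ is well defined, symmetric and nonpositive. Suppose that $F\in L^2(Z^2P)$ satisfies $\mathcal B^*F=\xi F$ with $\xi\in\{0,1\}$, that is,
\[
\int F\,\cA G\,dP=\xi\int Z^2FG\,dP\qquad\text{for all }G\in\cD .
\]
By H\"older's inequality, $F$ and $Z^2F$ lie in $L^{3/2}(P)$. By the core property and duality, $F$ is in the domain of the generator in $L^{3/2}(P)$, and $\cA F=\xi Z^2F$. If $\xi=0$, then $F$ is invariant and hence constant. If $\xi=1$, dissipativity of the generator gives $\int Z^2|F|^{3/2}dP\le0$, so $F=0$. This proves both assertions.
\end{proof}

\begin{prop}\label{propcrit}
If $0<\theta<\infty$, then sample limits satisfy $\bar q_1=q[\rho_t]$ and $v=v_\theta[\rho_t]$ for almost every $t$.
\end{prop}

\begin{proof}
Put $\widehat Z_k=\la\exp(-\theta^{-2/d}Q_k),\omega_k\ra$. This function is continuous on the sets $\{\Xi\le K\}$. By Assumption \ref{asum}, $Z_k\le C\,\Xi(\omega_k)$ and $|Z_k-\widehat Z_k|\le o(1)\,\Xi(\omega_k)$.

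$\bullet$ \textit{Step 1: Tightness of $dt\,\delta_{(\omega_1(t),\omega_2(t))}$.} Under $P_{k,t}$ we have $\widehat Z_k>0$ almost surely. So, by Lemma \ref{lemlocal}(i),
\begin{equation}\label{smallZ}
\lim_{x\downarrow0}\limsup_N\big|\{t:q_k\ge\tfrac12,\ Z_k\le x\}\big|=0 .
\end{equation}
Consider the times at which $\Xi(\omega_2)>K$. Those with $q_2\ge\frac12$ have measure at most $C/K$. At those with $q_1\ge\frac12$ and $Z_1>x$, identity \eqref{identity} gives $q_2Z_2\ge x/2$. Their measure is thus at most
\[
\frac C{x^2K}\int_0^Tq_2^2\,\Xi(\omega_2)^3dt\le\frac C{x^2K}.
\]
The remaining times are covered by \eqref{smallZ}. The same argument applies to $\omega_1$. Let $dt\,\nu_t$ be a limit point.

By \eqref{smallZ}, $Z_1+Z_2$ is small only on a small set of times. We may therefore pass to the limit with $q_1=\widehat Z_2/(\widehat Z_1+\widehat Z_2)$ and $q_2=1-q_1$ regarded as functions on $\mathcal X^2$. From now on we drop the hats. For almost every $t$, Lemma \ref{lemlocal} shows that the $k$-th marginal of $q_k^2\nu_t$ is $A_kP_{k,t}$, and that
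\begin{equation}\label{stationary}
\int\big(q_1^2\,\cA F(\omega_1)\,G(\omega_2)+q_2^2\,F(\omega_1)\,\cA G(\omega_2)\big)d\nu_t=0\qquad(F,G\in\cD).
\end{equation}
Here the bound $|\cA F|\le C\,\Xi$ supplies uniform integrability, and one first takes $F,G$ in a countable dense family. On $\{Z_k=0\}$ we have $q_k=1$, so this set is $\nu_t$-null.

$\bullet$ \textit{Step 2: Identification of $\nu_t$.} Let $\tilde\nu$ be the probability measure proportional to $q_1^2Z_1^2\,\nu_t=q_2^2Z_2^2\,\nu_t$. Its marginals are the probability measures $\tilde P_k$ proportional to $Z_k^2P_{k,t}$. With $\mathcal B_k=Z_k^{-2}\cA$, equation \eqref{stationary} becomes
\[
\int(\mathcal B_1F\otimes G+F\otimes\mathcal B_2G)\,d\tilde\nu=0 .
\]
By the Cauchy--Schwarz inequality this extends to the domains of the closures, which are self-adjoint by Lemma \ref{lemsa}. Hence $\int e^{a\mathcal B_1}F\otimes e^{a\mathcal B_2}G\,d\tilde\nu$ does not depend on $a\ge0$. As $a\to\infty$, each factor converges in $L^2(\tilde P_k)$ to its mean. So $\tilde\nu=\tilde P_1\otimes\tilde P_2$, which means that
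\[
\nu_t\ \text{ is proportional to }\ (Z_1+Z_2)^2\,P_{1,t}\otimes P_{2,t}.
\]

$\bullet$ \textit{Step 3: The coefficients.} Under $P_{1,t}\otimes P_{2,t}$ the variables $Z_k$ are independent, with means $\theta w_k$ and variances $2^{-d/2}\theta w_k$. With $w=w_1+w_2$ we get
\[
\int q_1\,d\nu_t=\frac{\theta^2w_2w+2^{-d/2}\theta w_2}{\theta^2w^2+2^{-d/2}\theta w}=\frac{w_2}w,\qquad
\int q_1q_2\,d\nu_t=\frac{\theta^2w_1w_2}{\theta^2w^2+2^{-d/2}\theta w}.
\]
By \eqref{samplelimit} these are $\bar q_1$ and $\bar q_1\bar q_2-v$, and \eqref{coeff} follows.
\end{proof}

When $\theta=0$, one of the two wells carries almost all the weight at almost all times.

\begin{prop}\label{propties}
If $\theta=0$, then $\int_0^Tq_1q_2\,dt\to0$ in probability, whatever the value of $\beta$.
\end{prop}

\begin{proof}
We argue along a sample limit. Call a configuration $K$-regular if $\Xi(\omega)\le K$, $\omega(B_{1/K})=0$ and $\omega(B_K)\ge1$. Fix $c_0>0$. By Lemma \ref{lemlocal}(i), the times at which $q_1q_2\ge c_0$ and some $\omega_k$ is not $K$-regular have small measure when $K$ and $N$ are large. Let $\mathcal T$ be the set of times at which $q_1q_2\ge c_0$ and both configurations are $K$-regular. It suffices to show that $|\mathcal T|\to0$.

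Since $\alpha b^2\to\infty$, we have, uniformly over $K$-regular configurations,
\[
-(\alpha b^2)^{-1}\log Z_k=\min_{y\in\omega_k}Q_k(y)+o(1).
\]
On $\mathcal T$ the quantity $\log(Z_1/Z_2)$ is bounded. So for $t\in\mathcal T$ there are $y\in\omega_1$ and $y'\in\omega_2$, both in $B_{CK}\setminus B_{1/K}$, with $Q_1(y)-Q_2(y')=o(1)$.

Take nonnegative $\zeta,\psi\in C_c^\infty$ with $\zeta=1$ on $B_{CK}$ and $\psi=1$ on the support of $\zeta$. For $\eta>0$ take a smooth $g$ with $g(0)=g'(0)=0$ and $1_{[-\eta,\eta]}\le g''\le1_{[-2\eta,2\eta]}$. The function
\[
\Phi=e^{-\la\psi,\omega_1+\omega_2\ra}\sum_{y\in\omega_1,\,y'\in\omega_2}\zeta(y)\zeta(y')\,g\big(Q_1(y)-Q_2(y')\big)
\]
is local. In $\cA_k\Phi$, the terms containing $g''$ are nonnegative. On $\mathcal T$ their sum is at least $c_K>0$ for large $N$, with $c_K$ independent of $\eta$. Every other term contains $g$ or $g'$, and together these terms are bounded by $C_K\eta(1+\Xi(\omega_k))$. Lemma \ref{lemlocal} now gives $\limsup_N|\mathcal T|\le C_K'\eta$. Let $\eta\to0$.
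\end{proof}

\begin{thm}\label{thmdet}
Let Assumption \ref{asum} hold, and suppose that $\alpha_N\to\infty$, $\beta_N\to0$ and $\theta_N\to\theta\in[0,\infty]$. Then \eqref{newPDE} has a unique solution $\rho^\theta$, and $\sup_{t\le T}\dBL(\mu^N_t,\rho^\theta_t)\to0$ in probability.
\end{thm}

\begin{proof}
Uniqueness is proved in Lemma \ref{lemuni} below. By Theorem \ref{thmtight}, it is then enough to show that sample limits solve \eqref{newPDE}; this also gives existence. For $0<\theta<\infty$ this is Proposition \ref{propcrit}. In the other two cases we use the following consequence of Assumption \ref{asum}:
\begin{equation}\label{gauss}
\big|1_{O_k}(z_k+\eps y)\,e^{-\alpha\TE(z_k+\eps y)}-e^{-Q_k(y)}\big|\le o(1)\,e^{-c|y|^2}.
\end{equation}

$\bullet$ \textit{Case $\theta=\infty$.} Put $w_k^N=c_k\rho^N_t(z_k)$. We claim that
\[
\int_0^Tq_k^2\,(Z_k/\theta_N-w_k^N)^2dt\to0\quad\text{in probability}.
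\]
If $\eps\ge\delta^2$, this follows from \eqref{locallaw} and \eqref{gauss}. Otherwise expand the square and use Proposition \ref{propPoisson} with $s=\eps$ and $n=1,2$. The factor $w_k^N$ may be inserted there because it is Lipschitz in time, and the diagonal terms contribute $O(1/\theta_N)$. By the claim and \eqref{identity}, $q_1w_1^N-q_2w_2^N\to0$ in $L^2(0,T)$. So $q_1\to q[\rho_t]$ strongly, and $v=0$.

$\bullet$ \textit{Case $\theta=0$.} Proposition \ref{propties} gives $v=\bar q_1\bar q_2$ and $A_k=\bar q_k$. The off-diagonal part of $Z_k^2$ is at most $\sum_\ii e^{-c|X^\ii|^2/\eps^2}$, a sum over pairs. We claim that its integral against $q_k^2dt$ is $o(\theta_N)$ in probability. Along subsequences, either $\theta_N=N^{-o(1)}$ or $\theta_N\le N^{-c}$. In the first case the integral is $O(\theta_N^2)$ by Proposition \ref{propPoisson}. In the second it is $\prec\theta_N^2$, by Lemma \ref{lemLyap} with $n=2$, $r=\bar\eps\ge1/N$ and $\gamma$ close to $2d-2$. This proves the claim.

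For the diagonal part we use Proposition \ref{propdilute} and \eqref{gauss}. We obtain
\[
\frac1{\theta_N}\int_0^tq_k^2Z_k^2\,du=2^{-d/2}c_k\,\ell^N_k(t)+o(1).
\]
By \eqref{identity} the left-hand side does not depend on $k$. Hence $\bar q_1w_1=\bar q_2w_2$ almost everywhere, that is, $\bar q_1=q[\rho_t]$.
\end{proof}

\begin{lem}\label{lemuni}
For each $\theta\in[0,\infty]$, equation \eqref{newPDE} has at most one solution. Solutions depend continuously on $\theta$, and different values of $\theta$ give different solutions.
\end{lem}

\begin{proof}
A solution of \eqref{newPDE} solves a linear equation with bounded $(u,v)$. So it satisfies the bounds of Theorem A, and in particular $\rho_t(z_k)\ge c$. On this range the coefficients \eqref{coeff} are Lipschitz in $(\rho(z_1),\rho(z_2))$, uniformly in $\theta$, and continuous in $\theta\in[0,\infty]$. Estimate \eqref{maxprinciple} and Gronwall's inequality give uniqueness and continuity. Finally, the derivative of $\int|x|^2\rho_t$ at $t=0$ depends on $\theta$ only through the term $d\sigma^2v_\theta[\rho_0]$, which is strictly decreasing in $\theta$.
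\end{proof}

\section{Identification of the random limit}

In this section $\beta\in(0,\infty]$ and $s=r_*$. Thus $\theta=0$, $Ns^{d-2}=1$ and $\alpha s^2=\beta_N$.

We recall the Brownian interlacements of \cite[Section 2]{Sz}, normalized for the generator $\cA$. They form a Poisson process of doubly infinite paths with labels $a\ge0$. For a compact set $K$, consider the paths that meet $K$, each observed from its entrance into $K$. They form a Poisson process with intensity $da\otimes\PP_{e_K}$. Here $e_K$ is the equilibrium measure of $K$ for $\cA$, and $\PP_{e_K}$ is the law of $\sigma B$ started from $e_K$. Let $\Lambda$ be the measure on $[0,\infty)\times\R^d$ obtained by summing $\delta_a\otimes(\text{occupation measure of the path})$ over all paths. For $0\le V\in C_c^\infty([0,\infty)\times\R^d)$ put
\[
h(a,y)=\EE\exp\Big(-\int_0^\infty V(a,y+\sigma B_u)\,du\Big),\qquad\Psi(a)=\int V(a,y)h(a,y)\,dy .
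\]
Then $\cA h=Vh$, $c\le h\le1$, $h\to1$ as $|y|\to\infty$, and $|\partial_ah|\le C(1+|y|)^{2-d}$. For a large ball $K$ the potential of $e_K$ equals one on $K$, so $\int(1-h)\,de_K=\Psi$. Therefore
\begin{equation}\label{Laplace}
\EE e^{-\Lambda(V)}=\exp\Big(-\int_0^\infty\Psi(a)\,da\Big).
\end{equation}

Take two independent interlacements, with measures $\Lambda_1$ and $\Lambda_2$. Set $S_k(0)=S_k(0-)=0$ and, for $a>0$,
\[
S_k(a)=\begin{cases}\displaystyle\int_{[0,a]\times\R^d}e^{-2\beta Q_k(y)}\,d\Lambda_k,&\beta<\infty,\\[3mm]
\max\big\{e^{-Q_k(y)}:y\in\operatorname{supp}\Lambda_k([0,a]\times\cdot)\big\},&\beta=\infty.\end{cases}
\]
For $\beta<\infty$, $S_k$ is a subordinator with finite mean and infinite L\'evy measure. It is strictly increasing, and $S_k(a)$ has no atoms \cite[Theorem 27.4]{Sato}. For $\beta=\infty$, $S_k$ is a record process. It is a step function with finitely many jumps in each compact subset of $(0,\infty)$, and
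\begin{equation}\label{record}
\PP\big(S_k(a)<e^{-y}\big)=\exp\big(-a\kappa_k\,y^{(d-2)/2}\big),\qquad y>0,
\end{equation}
where $\kappa_k$ is the capacity of $\{Q_k\le1\}$ for $\cA$. In both cases $S_k$ is right-continuous, positive for $a>0$, and almost surely continuous at each fixed $a$. Moreover, almost surely there is no value that both $S_1$ and $S_2$ take on intervals of positive length. Define
\begin{equation}\label{Gamma}
\Gamma=\big\{(a_1,a_2)\in[0,\infty)^2:\ S_1(a_1-)\le S_2(a_2),\ \ S_2(a_2-)\le S_1(a_1)\big\}.
\end{equation}
This is the curve traced by two clocks when only the one with the lower score is allowed to run.

\begin{definition}\label{defrandom}
A \emph{$\Gamma$-solution} is a solution of
\begin{equation}\label{randomPDE}
\partial_t\rho_t=q_t\,L^*_{z_2}\rho_t+(1-q_t)\,L^*_{z_1}\rho_t,
\end{equation}
with $q:[0,T]\to[0,1]$ measurable, such that
\[
\ell(t):=\Big(\int_0^tq_u\,\rho_u(z_1)\,du,\ \int_0^t(1-q_u)\,\rho_u(z_2)\,du\Big)\in\Gamma\qquad\text{for all }t\le T.
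\]
\end{definition}

The operator in \eqref{randomPDE} equals $L^*_{q\one,\,q(1-q)}$, so Theorem A applies to it. The particle analogue of $\Lambda_k$ is
\[
\Lambda^N_{k,t}(V)=s^{-2}\int_0^tq_k^2\sum_iV\Big(\ell^N_k(u),\frac{X^i_u-z_k}s\Big)du .
\]
At time $T$ some paths are unfinished and large labels have not been reached. We complete $\Lambda^N_{k,T}$ to a measure $\widehat\Lambda^N_k$ in two steps, using independent extra randomness. First, for each $i$ and with probability $\chi((X^i_T-z_k)/\delta)$, we add the occupation measure of a copy of $\sigma B$ started at $(X^i_T-z_k)/s$, with label $\ell^N_k(T)$. Second, we add a copy of $\Lambda$ restricted to labels larger than $\ell^N_k(T)$. Let $(\mathcal F_t)$ be the filtration of the particles, and put
\[
h^N(a,x)=1-\chi(x/\delta)\big(1-h(a,x/s)\big).
\]

\begin{prop}\label{propinter}
The pair $(\widehat\Lambda^N_1,\widehat\Lambda^N_2)$ converges in law to $(\Lambda_1,\Lambda_2)$ for the vague topology. Moreover, for $V$ as above, stopping times $\tau=\tau_N\le T$ and events $F_N\in\mathcal F_\tau$,
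\begin{equation}\label{conditional}
\EE\big[e^{-\widehat\Lambda^N_k(V)};F_N\big]\le\EE\Big[\prod_ih^N\big(\ell^N_k(\tau),X^i_\tau-z_k\big);F_N\Big]+o(1).
\end{equation}
\end{prop}

\begin{proof}
Take test functions $V_1,V_2$, with corresponding $h_k$, $h_k^N$ and $\Psi_k$. Consider
\[
\mathcal Y_t=\prod_{k=1}^2\bigg[\exp\Big(-\Lambda^N_{k,t}(V_k)-\int_{\ell^N_k(t)}^\infty\Psi_k(a)\,da\Big)\prod_ih^N_k\big(\ell^N_k(t),X^i_t-z_k\big)\bigg]\in(0,1].
\]
By construction, $\mathcal Y_T=\EE[\exp(-\sum_k\widehat\Lambda^N_k(V_k))\mid\mathcal F_T]$. The function $N(h_k^N(a,\cdot)-1)$ is the corrector \eqref{corrector} for $f=(V_kh_k)(a,\cdot)$, and the bounds there are uniform in $a$. Hence
\[
\cA h_k^N=s^{-2}V_k(a,x/s)\,h_k^N-(N\delta^d)^{-1}g_{N,a}(x/\delta),\qquad\int g_{N,a}=\Psi_k(a).
\]
On the support of the last term, $h^N_k=1+o(1)$.

Each particle occurs in at most one nontrivial factor of $\mathcal Y$, and the particles have independent noises. So It\^o's formula produces no cross terms. The terms with $V_k$ cancel, and the drift of $\mathcal Y_t$ has the form $\xi_t'\mathcal Y_t$, where $\xi_0=0$ and
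\[
\xi_t'=\sum_k\bigg\{q_k^2\Big[\rho^N_t(z_k)\Psi_k(\ell^N_k)-\frac1{N\delta^d}\sum_i\frac{g_{N,\ell^N_k}((X^i-z_k)/\delta)}{h_k^N(\ell_k^N,X^i-z_k)}\Big]+O\Big(\frac1N{\sum_i}'(e_i+q_k^2R_i^{2-d})\Big)\bigg\}
\]
on the event of Lemma \ref{lemSob}. The term $q_k^2R_i^{2-d}$ accounts for $\partial_ah_k^N$. By \eqref{outer} and Proposition \ref{propdilute}(i), $\sup_t|\xi_t|\to0$ in probability. The local martingale $\mathcal Ye^{-\xi}$ is bounded when stopped at $|\xi|=1$. It follows that
\[
\EE\big|\EE[\mathcal Y_T\mid\mathcal F_\tau]-\mathcal Y_\tau\big|\to0 .
\]
Taking one of the test functions equal to zero gives \eqref{conditional}. Now take $\tau=0$. Since $\EE\sum_i(1-h_k^N(0,X_0^i-z_k))\le C\delta^2$, we get $\EE\mathcal Y_T\to\exp(-\sum_k\int_0^\infty\Psi_k)$. By \eqref{Laplace}, this is the joint Laplace functional of $(\Lambda_1,\Lambda_2)$.
\end{proof}

\begin{thm}\label{thmrandom}
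Let Assumption \ref{asum} hold, and suppose that $\beta_N\to\beta\in(0,\infty]$. Almost surely there is a unique $\Gamma$-solution $\rho$, and $\mu^N$ converges to $\rho$ in law in $C([0,T];\mathcal P(\R^d))$. The law of $\rho$ has no atoms.
\end{thm}

\begin{proof}
The variables $(\rho^N,\int_0^\cdot q_1,\ell^N,\widehat\Lambda^N_1,\widehat\Lambda^N_2)$ are tight. Let $(\rho,\int_0^\cdot q,\ell,\Lambda_1,\Lambda_2)$ be a limit in law. By Theorem \ref{thmtight} and Proposition \ref{propties}, it satisfies \eqref{randomPDE}, and $\ell$ is given by the formula in Definition \ref{defrandom}. We must show that $\ell(t)\in\Gamma$. By symmetry, continuity of $\ell$ and right-continuity of $S_2$, it suffices to prove for fixed rational $t,a_1,a_2>0$ that
\begin{equation}\label{goal}
\PP\big(\ell_1(t)>a_1,\ \ell_2(t)<a_2,\ S_1(a_1)>S_2(a_2)\big)=0 .
\end{equation}
We work on the event of Lemma \ref{lemcount}(ii). On it, all terms of $Z_k$ except at most one are bounded by $e^{-c\beta_N(r_1/s)^2}$. Recall that $r_1/s$ is a positive power of $N$.

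$\bullet$ \textit{Step 1: The case $\beta<\infty$.} Let $f_k=e^{-2\beta Q_k}$. The off-diagonal terms of $Z_k^2$ are negligible. By \eqref{gauss} and Proposition \ref{propdilute}(ii), $s^{-2}\int_0^tq_k^2Z_k^2=I_k(f_k,t)+o(1)$. So \eqref{identity} gives $I_1(f_1,t)=I_2(f_2,t)+o(1)$. Put $f_k^R=f_k\chi(\cdot/R)$. On $\{\ell^N_1(t)>a_1,\ \ell^N_2(t)<a_2\}$ we then have
\[
\widehat\Lambda^N_1\big(1_{[0,a_1]}\otimes f_1^R\big)\le\widehat\Lambda^N_2\big(1_{[0,a_2]}\otimes f_2^R\big)+I_2(f_0,T)\sup_{|y|\ge R}\frac{f_2}{f_0}+o(1).
\]
Almost surely no label equals $a_1$ or $a_2$, so the two integrals converge jointly in law with $\ell^N$. The middle term tends to zero in probability as $R\to\infty$, uniformly in $N$. Letting $N\to\infty$ and then $R\to\infty$ gives \eqref{goal}.

$\bullet$ \textit{Step 2: The case $\beta=\infty$.} Fix rationals $0<y_1<y'<y_2<y_3$ and $a_3>a_2$. Take test functions with
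\[
\{V_1>0\}=[0,a_1)\times\{Q_1<y_1\},\qquad\{V_2>0\}=[0,a_3)\times\{Q_2<y_3\}.
\]
Almost surely, $S_1(a_1)>S_2(a_2)$ implies that $\Lambda_1(V_1)>0$ and $\Lambda_2(V_2)=0$ for some such choice. Let $\tau$ be the first time at which $Q_2((X^i-z_2)/s)\le y_2$ for some $i$. For large $N$, Assumption \ref{asum}(2) gives
\[
Z_2^2\le Ce^{-2\beta_Ny'}\Big(s^2+\sum_if_0\Big(\frac{X^i-z_2}s\Big)\Big)\ \text{ before }\tau,\qquad
Z_1^2\ge ce^{-\beta_N(y_1+y')}\sum_iV_1\Big(\ell^N_1,\frac{X^i-z_1}s\Big).
\]
By \eqref{identity}, on $\{\tau>t,\ \ell^N_1(t)>a_1\}$ we therefore have
\[
\widehat\Lambda^N_1(V_1)=\Lambda^N_{1,t}(V_1)\le Ce^{-\beta_N(y'-y_1)}\big(1+I_2(f_0,T)\big),
\]
which tends to zero in probability.

Next apply \eqref{conditional} to $nV_2$, the stopping time $\tau\wedge T$ and the event $F_N=\{\tau\le T,\ \ell^N_2(\tau)\le a_2\}$. We get
\[
\PP\big(F_N,\ \widehat\Lambda^N_2(V_2)<1/n\big)\le e\,\varpi_n+o(1),
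\]
where $\varpi_n$ is the supremum over $[0,a_2]\times\{Q_2\le y_2\}$ of the function $h$ associated with $nV_2$. Since $V_2$ is bounded below near this compact set, $\varpi_n\to0$. By the portmanteau theorem,
\[
\PP\big(\ell_1(t)>a_1,\ \ell_2(t)<a_2,\ \Lambda_1(V_1)>1/n,\ \Lambda_2(V_2)<1/n\big)\le e\,\varpi_n .
\]
Letting $n\to\infty$ proves \eqref{goal}.

$\bullet$ \textit{Step 3: Conclusion.} Every limit point is almost surely a $\Gamma$-solution, so one exists. By Lemma \ref{lemuni2} below it is determined by $(\Lambda_1,\Lambda_2)$. Hence the whole sequence converges in law.

The curve $\rho$ determines $q$, because $\frac d{dt}\int x\rho_t=-\lambda(\int x\rho_t-q_t\one)$. So it determines the point $\ell(T)\in\Gamma\setminus\{0\}$. A fixed point $(a_1,a_2)\neq0$ belongs to $\Gamma$ with probability $\PP(S_1(a_1)=S_2(a_2))=0$. Thus the law of $\rho$ has no atoms.
\end{proof}

\begin{lem}\label{lemuni2}
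Almost surely there is at most one $\Gamma$-solution.
\end{lem}

\begin{proof}
The set $\Gamma$ is totally ordered. Indeed, suppose it contains $(a_1,a_2)$ and $(a_1',a_2')$ with $a_1<a_1'$ and $a_2'<a_2$. Then
\[
S_1(a_1)\le S_1(a_1'-)\le S_2(a_2')\le S_2(a_2-)\le S_1(a_1),
\]
so $S_1$ and $S_2$ take the same value on intervals of positive length. This has been excluded. Hence a point of $\Gamma$ is a function $(\gamma_1(\varsigma),\gamma_2(\varsigma))$ of $\varsigma=a_1+a_2$, and each $\gamma_k$ is nondecreasing and $1$-Lipschitz.

Along a $\Gamma$-solution, $\varsigma=\ell_1(t)+\ell_2(t)$ is a bi-Lipschitz function of $t$, by Theorem A. In this variable,
\[
\partial_\varsigma\rho=\frac{\gamma_1'(\varsigma)}{\rho(z_1)}L^*_{z_2}\rho+\frac{\gamma_2'(\varsigma)}{\rho(z_2)}L^*_{z_1}\rho,\qquad
\frac{dt}{d\varsigma}=\frac{\gamma_1'(\varsigma)}{\rho(z_1)}+\frac{\gamma_2'(\varsigma)}{\rho(z_2)}.
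\]
The coefficients are bounded, nonnegative and Lipschitz in $\rho(z_k)\ge c$. By \eqref{maxprinciple} and Gronwall's inequality, two solutions agree as functions of $\varsigma$. Their time changes then agree too.
\end{proof}

Let $\mu^\alpha$ be the solution of \eqref{PDE} with datum $\rho_0$, that is, the law of the associated McKean process; see \cite{CCTT,GHV} for its well-posedness.

\begin{cor}\label{cor}
Let Assumption \ref{asum} hold, let $T>0$, and let $\alpha_N\to\infty$ be arbitrary.
\begin{itemize}
\item[(i)] $\sup_{t\le T}\dBL(\mu^N_t,\mu^{\alpha_N}_t)\to0$ in probability if and only if $\alpha_N=o(N^{2/d})$.
\item[(ii)] There are deterministic curves $\nu^N$ with $\sup_{t\le T}\dBL(\mu^N_t,\nu^N_t)\to0$ in probability if and only if $\alpha_N=o(N^{2/(d-2)})$.
\end{itemize}
\end{cor}

\begin{proof}
By \eqref{growth}, $X_\alpha(\mu^\alpha_t)$ is bounded uniformly in $\alpha$. So the curves $\mu^\alpha$ belong to the compact family of Theorem A. On this family, Laplace's method gives $X_\alpha(\rho)-q[\rho]\one\to0$ uniformly. By Lemma \ref{lemuni}, $\mu^\alpha\to\rho^\infty$ as $\alpha\to\infty$.

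Now pass to subsequences along which $\theta_N$ and $\beta_N$ converge. By Theorems \ref{thmdet} and \ref{thmrandom} and Lemma \ref{lemuni}, the limit of $\mu^N$ is $\rho^\infty$ exactly when $\theta=\infty$. This is (i). In (ii), if $\beta_N\to0$ we can take $\nu^N=\rho^{\theta_N}$. Conversely, if deterministic approximations exist, then the distance between two independent copies of $\mu^N$ tends to zero. Theorem \ref{thmrandom} rules this out along any subsequence with $\beta>0$.
\end{proof}

\section{Selection of a global minimizer}

Let $\beta=\infty$. By uniqueness, the $\Gamma$-solutions for different $T$ are consistent, so they define $\rho_t$ for all $t\ge0$. For $t>0$ both clocks are positive, and the scores $S_1(\ell_1(t))$ and $S_2(\ell_2(t))$ are different. We say that $z_k$ \emph{leads} if its score is the larger one. By \eqref{Gamma}, the leader's clock is at rest, and the other clock runs until its score exceeds the leader's. Thus $\partial_t\rho=L^*_{z_k}\rho$ while $z_k$ leads. The leader is a right-continuous function of $t$ and changes finitely often in each compact subset of $(0,\infty)$.

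\begin{thm}\label{thmselect}
Let Assumption \ref{asum} hold and let $\beta_N\to\infty$. Almost surely the same minimizer $z_*\in\{z_1,z_2\}$ leads at all large times, and $\rho_t\to\delta_{z_*}$ weakly as $t\to\infty$. Consequently, for every $r>0$,
\[
\lim_{t\to\infty}\liminf_{N\to\infty}\PP\Big(\max_{k=1,2}\mu^N_t(z_k+B_r)>1-r\Big)=1 .
\]
\end{thm}

\begin{proof}
Call a time $t$ \emph{good} if the minimizer $z$ that does not lead satisfies $\int|x-z|^{2-d}\rho_t\le C_0$.

$\bullet$ \textit{Step 1: For a deterministic $C_0$, each interval $[n,n+1]$ with $n\ge1$ contains a good time.} Exchanging the minimizers if necessary, suppose that $z_2$ leads for at least half of the interval. Put $M_j(t)=\int|x|^{-j}\rho_t$. Let $\Phi_0=(1+|x|)^{-1}$, and let $\Phi_j=|x|^{-j}$ for $1\le j\le d-3$. These functions are in $W^{2,1}_{\rm loc}$, and direct computation gives
\[
L_{z_1}\Phi_j\le C(1+\Phi_j),\qquad L_{z_2}\Phi_j\le C-c|x|^{-j-1}.
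\]
Test \eqref{randomPDE} against $\Phi_j$ and use Gronwall's inequality. For $t_0\in[n,n+1]$ this yields
\[
\int_{t_0}^{n+1}q_t\,M_{j+1}(t)\,dt\le C\big(1+M_j(t_0)\big),\qquad0\le j\le d-3 .
\]
Split the times at which $z_2$ leads into $d-2$ consecutive parts of equal measure. Starting from $M_0=1$, we find inductively a time $t_j$ in the $j$-th part with $M_j(t_j)\le C$. The time $t_{d-2}$ is good.

$\bullet$ \textit{Step 2: After a good time, and until the lead changes, the running clock advances by at most a deterministic $C_1$.} Suppose that $z_2$ leads. For the diffusion generated by $L_{z_2}$, the variables $\log|1-X_j|$ are Brownian motions with variance $\sigma^2$ and drift $-(\lambda+\sigma^2/2)$. The transition density from $x$ to $z_1=0$ in time $u$ vanishes unless all $x_j<1$. In that case it equals
\[
(2\pi\sigma^2u)^{-d/2}\exp\Big(-\frac1{2\sigma^2u}\sum_j\big(\log(1-x_j)-(\lambda+\tfrac{\sigma^2}2)u\big)^2\Big).
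\]
Its integral over $u>0$ is at most $C(1+|x|^{2-d})$. Integrating against the density at the good time gives $C_1=C(1+C_0)$.

$\bullet$ \textit{Step 3: Conclusion.} Let $\tau_n$ be the first good time in $[n,n+1]$. Let $\mathcal G_n$ be generated by $\ell(\tau_n)$ and by the paths of the $k$-th interlacement with labels up to $\ell_k(\tau_n)$, for $k=1,2$. The event $\{\ell_1(\tau_n)<a_1,\ \ell_2(\tau_n)<a_2\}$, and the evolution up to $\tau_n$ on this event, depend only on the paths with labels up to $a_1$ and $a_2$. Approximating $\ell(\tau_n)$ from above by dyadic points, we see that the paths with larger labels form fresh interlacements independent of $\mathcal G_n$.

Let $e^{-y}$ be the leading score at time $1$. The leading score never decreases. By Step 2 and \eqref{record}, the conditional probability given $\mathcal G_n$ that the lead never changes after $\tau_n$ is at least
\[
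\exp\big(-C_1\max(\kappa_1,\kappa_2)\,y^{(d-2)/2}\big)>0 .
\]
This bound does not depend on $n$. By L\'evy's zero--one law, the leader is almost surely eventually constant. From then on $\rho$ evolves by $L^*_{z_*}$, and the coordinates of $X-z_*$ are geometric Brownian motions that tend to zero. So $\rho_t\to\delta_{z_*}$. The last assertion follows from Theorem \ref{thmrandom}.
\end{proof}

Suppose finally that $\TE$ and $\rho_0$ are invariant under $x\mapsto\one-x$. By uniqueness, so are $\mu^\alpha$ for every $\alpha$ and $\rho^\theta$ for every $\theta$. None of these curves can concentrate at a single minimizer. In fact $X_\alpha(\mu^\alpha_t)=\one/2$ for all $t$, and $\mu^\alpha_t$ converges to the Dirac mass at this midpoint. For $\alpha\gg N^{2/(d-2)}$, by contrast, the limit of the particle system converges to each of the two global minimizers with probability $\frac12$.

\section*{Appendix}

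\begin{thmA}
Let $u:[0,T]\to\R^d$ and $v:[0,T]\to[0,1]$ be measurable, with $|u|\le M$. Then $\partial_t\rho=L^*_{u,v}\rho$ has a unique solution in the sense of Definition \ref{defsol}, and each $\rho_t$ is a probability density. As $(u,v)$ varies, the solutions are equi-Lipschitz, form a relatively compact subset of $C([0,T];\cS)$, and have a common positive lower bound on each compact subset of $\R^d$.

Moreover, let $\mathcal K_t$ be a finite sum of such operators $L^*_{u,v}$, multiplied by bounded nonnegative measurable functions of $t$. If $f$ is a Lipschitz curve in $\cS$ that starts at zero and satisfies $\partial_tf=\mathcal K_tf+g$, then
\begin{equation}\label{maxprinciple}
\|f_t\|_\infty\le C\int_0^t\|g_r\|_\infty\,dr.\tag{A.1}
\end{equation}
\end{thmA}

\begin{proof}
Let $X$ solve $dX=-\lambda(X-u)dt+\sigma D(X-u)dB+\sigma\sqrt v\,dB'$, where $B$ and $B'$ are independent Brownian motions and $X_0$ has density $\rho_0$. The equation is affine, so $X_t=G_tX_0+Y_t$. Here $G_t$ is diagonal with entries $\exp(\sigma B^j_t-(\lambda+\sigma^2/2)t)$, and $Y$ is the solution started at zero. The density of $X_t$ is
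\[
\rho_t(x)=\EE\big[\det G_t^{-1}\,\rho_0\big(G_t^{-1}(x-Y_t)\big)\big].
\]
All moments of $G_t$, $G_t^{-1}$ and $Y_t$ are bounded uniformly in $(u,v)$ and $t\le T$. This bounds every Schwartz seminorm of $\rho_t$. With probability at least $\frac12$ these three variables lie in a fixed bounded set, which gives the lower bound. By It\^o's formula $\rho$ solves the equation, and the equation gives the Lipschitz bounds in time. Bounded subsets of $\cS$ are relatively compact, so compactness follows from the Arzel\`a--Ascoli theorem.

For \eqref{maxprinciple}, write
\[
L^*_{u,v}f=\frac{\sigma^2}2\sum_j\big[(x_j-u_j)^2+v\big]\partial_j^2f+(\lambda+2\sigma^2)(x-u)\cdot\nabla f+d(\lambda+\sigma^2)f .
\]
Evaluating at a point where $|f_t|$ is maximal gives $\frac d{dt}\|f_t\|_\infty\le C\|f_t\|_\infty+\|g_t\|_\infty$ for almost every $t$. This proves \eqref{maxprinciple}, and the case $g=0$ gives uniqueness.
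\end{proof}

\begin{thebibliography}{99}

\bibitem{BEZ} E. Bayraktar, I. Ekren and H. Zhou, \emph{Uniform-in-time weak propagation of chaos for consensus-based optimization}, arXiv:2502.00582.

\bibitem{BRW} L. Bungert, T. Roith and P. Wacker, \emph{Polarized consensus-based dynamics for optimization and sampling}, Math. Program. 211 (2025).

\bibitem{CCTT} J. A. Carrillo, Y.-P. Choi, C. Totzeck and O. Tse, \emph{An analytical framework for consensus-based global optimization method}, Math. Models Methods Appl. Sci. 28 (2018).

\bibitem{CJLZ} J. A. Carrillo, S. Jin, L. Li and Y. Zhu, \emph{A consensus-based global optimization method for high dimensional machine learning problems}, ESAIM Control Optim. Calc. Var. 27 (2021).

\bibitem{CM} D. Cioranescu and F. Murat, \emph{A strange term coming from nowhere}, in Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997.

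\bibitem{FM} B. Fernandez and S. M\'el\'eard, \emph{A Hilbertian approach for fluctuations on the McKean--Vlasov model}, Stochastic Process. Appl. 71 (1997).

\bibitem{FKR} M. Fornasier, T. Klock and K. Riedl, \emph{Consensus-based optimization methods converge globally}, SIAM J. Optim. 34 (2024).

\bibitem{FS} M. Fornasier and L. Sun, \emph{A PDE framework of consensus-based optimization for objectives with multiple global minimizers}, arXiv:2403.06662.

\bibitem{GHKV} N. Gerber, F. Hoffmann, D. Kim and U. Vaes, \emph{Uniform-in-time propagation of chaos for consensus-based optimization}, arXiv:2505.08669.

\bibitem{GHV} N. J. Gerber, F. Hoffmann and U. Vaes, \emph{Mean-field limits for consensus-based optimization and sampling}, arXiv:2312.07373.

\bibitem{HHK} S.-Y. Ha, F. Hoffmann and D. Kim, \emph{Uniform-in-time propagation of chaos for kinetic consensus-based optimization}, arXiv:2605.20697.

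\bibitem{Haug} K. Haug, \emph{Quantitative mean-field limits for recent variants of consensus-based optimization}, arXiv:2610.02901.

\bibitem{HQ} H. Huang and J. Qiu, \emph{On the mean-field limit for the consensus-based optimization}, Math. Methods Appl. Sci. 45 (2022); arXiv:2105.12919.

\bibitem{Kac} M. Kac, \emph{Probabilistic methods in some problems of scattering theory}, Rocky Mountain J. Math. 4 (1974).

\bibitem{KL} C. Kipnis and C. Landim, \emph{Scaling Limits of Interacting Particle Systems}, Springer, 1999.

\bibitem{Kurtz} T. G. Kurtz, \emph{Averaging for martingale problems and stochastic approximation}, in Applied Stochastic Analysis, Lect. Notes Control Inf. Sci. 177, Springer, 1992.

\bibitem{Man} A. Mandelbaum, \emph{Continuous multi-armed bandits and multiparameter processes}, Ann. Probab. 15 (1987).

\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse and S. Martin, \emph{A consensus-based model for global optimization and its mean-field limit}, Math. Models Methods Appl. Sci. 27 (2017).

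\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

\bibitem{Sz} A.-S. Sznitman, \emph{On scaling limits and Brownian interlacements}, Bull. Braz. Math. Soc. 44 (2013); arXiv:1209.4531.

\end{thebibliography}
\end{document}
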